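\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Semiglobal Input-Delay Tolerance\\
for Distributed Optimization of Networked Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the main theorem of Xu, Liu, Ge, Wang and He: their sign-based algorithm steers a nonlinear network with strongly convex costs to a neighborhood of the optimizer, from any bounded initial set, if the input delay is small enough. The proof uses only the squared distance to the optimizer and applies its dissipation inequality at the delayed state. It needs no lower bound on the sign gain, and it yields exponential convergence to an explicit ball that depends neither on the initial set nor on the delay. The same argument proves the companion theorem under the Polyak--{\L}ojasiewicz condition for scalar node states. Two examples show that the ball cannot in general be replaced by a point, and that the companion theorem is false for vector states.
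\end{abstract}

\section{Introduction}
When the variables of a distributed optimization problem are the states of physical plants, the algorithm is also a feedback law and has to withstand actuation delay. A nonlinear plant may escape to infinity before a delayed input can react. One therefore looks for a delay margin that depends on the size of the initial set.

For regular feedback, such margins follow from Razumikhin-type arguments \cite{Teel,WangLin}. Lyapunov--Krasovskii functionals have been used for H\"older continuous homogeneous feedback \cite{YuLin} and for quantized feedback \cite{DM}. However, these settings do not include optimization algorithms that couple neighbors through a sign function with a state-dependent gain.

Xu, Liu, Ge, Wang and He \cite{Xu} recently proposed an algorithm of this kind, called the semiglobal input-delay tolerant (SIDT) algorithm. Their Theorem 1 states that, for strongly convex costs, it achieves input-delay tolerant semiglobal convergence (IDTSC) in a practical sense. Their Theorem 2 makes the same assertion under a Polyak--{\L}ojasiewicz (P-{\L}) condition. Their proof, the only one we know, first studies the delay-free loop through two Lyapunov functions and input-to-state stability. It then splits the feedback into smooth and discontinuous parts, compares the delayed and current values of each, and closes with a Razumikhin estimate.

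These steps can be avoided by combining two older ideas. The first comes from semipassive networks: symmetric coupling can only dissipate a common quadratic energy \cite{PGN}, even if it contains sign terms \cite{CDB}. The second is due to Ledyaev and Sontag \cite{LS}; see also \cite{Sontag}. A smooth Lyapunov function makes a discontinuous feedback robust to measurement error, because its gradient can be moved to the measured state. We treat the delay as such an error and finish with an exponential comparison in the tradition of Halanay \cite{Halanay}. These works supply ideas only, and none of their results is invoked. The contributions are the following.
\begin{enumerate}
\item Theorem 1 of \cite{Xu} is proved in full from one algebraic inequality and one integration. No convergence result for the delay-free loop is needed, and the feedback is never compared at two different states.
\item The conclusion is strengthened. The gain condition $\varepsilon\ge 2n$ is removed, and the rate and the ultimate radius are explicit. If the local costs share their minimizer, convergence is exact.
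\item Theorem 2 of \cite{Xu} is proved for scalar node states and disproved for states of dimension two or more.
\end{enumerate}

Section 2 sets up the problem and proves the delay estimate. Section 3 derives both theorems from it. Section 4 contains the counterexamples, on which no proof depends, and Section 5 concludes.

\section{Problem Formulation and Preliminaries}

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean for vectors and is the supremum norm for functions on $[-d,0]$. For $v\in\R^m$, the symbol $\sign(v)$ may be read either componentwise or as $v/\|v\|$, with $\sign(0)=0$. Everything below holds for both readings. In each case the map is Borel, odd and bounded, and
\begin{equation}\label{sign}
v^T\sign(v)\ge\|v\|,\qquad v^T\sign(v)\ge v^T\sign(v')\qquad(v,v'\in\R^m).
\end{equation}

\subsection{Communication graph}
The $n\ge2$ nodes form an undirected graph with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. Each edge has a weight $a_{ij}=a_{ji}>0$. Let $\lambda_2\ge0$ be the second smallest Laplacian eigenvalue, which is positive when the graph is connected. Let $P$ be the orthogonal projection of $\R^{nm}$ that subtracts from every block the average of all blocks. Then
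\[
\sum_{\{i,j\}\in\mathcal E}a_{ij}\|x_i-x_j\|^2\ge\lambda_2\|Px\|^2 .
\]

\subsection{Problem description}
Node $i$ has state $x_i\in\R^m$ and obeys
\begin{equation}\label{plant}
\dot x_i(t)=f_i(x_i(t))+g_i(x_i(t))\,u_i(t-d),\qquad d>0 .
\end{equation}
The task is to minimize $\Phi(x)=\sum_i\phi_i(x_i)$ subject to $x_1=\dots=x_n$. Fix an optimizer $x^*=(z,\dots,z)$ and write
\[
e=x-x^*,\qquad b=\nabla\Phi(x^*).
\]
Optimality gives $\sum_i\nabla\phi_i(z)=0$, that is, $Pb=b$. The following hypotheses are implied by those with the same numbers in \cite{Xu}.

\begin{assumption}
The maps $f_i:\R^m\to\R^m$ and $g_i:\R^m\to\R$ are locally Lipschitz, and $g_i$ has no zeros.
\end{assumption}
\begin{assumption}
Every $\phi_i$ has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}
Every $\phi_i$ is $\mu$-strongly convex, where $\mu>0$.
\end{assumption}
\begin{assumption}
Every $\phi_i$ is radially unbounded, and for some $\mu>0$,
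\[
\tfrac12\|\nabla\phi_i(v)\|^2\ge\mu\,(\phi_i(v)-\phi_i(z))\qquad(v\in\R^m).
\]
\end{assumption}

We use feedback laws $u_i=\xi_i(x)$ that are Borel and locally bounded, and continuous initial histories $\varphi:[-d,0]\to\R^{nm}$. On each interval $[kd,(k+1)d]$, the input in \eqref{plant} is a bounded measurable function already determined by the past. Carath\'eodory's theorem therefore gives a unique locally absolutely continuous solution, which continues as long as it stays bounded. Differential relations are understood almost everywhere.

\begin{definition}\label{def}
The closed loop has \emph{practical IDTSC} if, for every $r>0$, there are $\bar d>0$ and $\rho_r<\infty$ with the following property. For $0<d\le\bar d$ and $\|\varphi-x^*\|\le r$, the solutions exist for all $t\ge0$, remain in a common bounded set, and satisfy $\limsup_{t\to\infty}\|e(t)\|\le\rho_r$. It has \emph{IDTSC} if, moreover, $\rho_r=0$ and $x^*$ is locally asymptotically stable for these delays.
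\end{definition}

\begin{remark}
The practical notion is not defined separately in \cite{Xu}. Definition \ref{def} records the conclusion of the proofs there. For Theorem 1 of \cite{Xu}, the ultimate radius has the form $(c_1+c_2d^2)^{1/2}$, with positive constants depending on $r$. Initial histories are bounded node by node in \cite{Xu}, which is covered by replacing $r$ with $\sqrt n\,r$.
\end{remark}

\subsection{Preliminary lemma}
The delay enters the argument only through the next statement.

\begin{lemma}\label{delay}
Let Assumption 1 hold. Let $F:\R^{nm}\to\R^{nm}$ be Borel, and suppose that there are $\alpha,K>0$ and $\rho\ge0$ such that, for all $x$,
\begin{align}
e^TF(x)&\le\alpha(\rho^2-\|e\|^2),\label{diss}\\
\|F(x)\|&\le K(\|e\|+\rho).\label{growth}
\end{align}
Apply to \eqref{plant} the feedback
\begin{equation}\label{xi}
u_i=\xi_i(x)=g_i(x_i)^{-1}\big(F_i(x)-f_i(x_i)\big).
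\end{equation}
Then for every $r>0$ there are $C_r,\bar d>0$ such that, whenever $0<d\le\bar d$ and $\|\varphi-x^*\|\le r$, the solution exists for all $t\ge0$ and
\begin{equation}\label{est}
\|e(t)\|^2\le(1+C_rd)\big(\|\varphi-x^*\|^2\ee^{-\alpha t}+\rho^2\big),\qquad C_rd\le\tfrac12 .
\end{equation}
In particular, the loop has practical IDTSC, and it has IDTSC if $\rho=0$.
\end{lemma}

\begin{proof}
Translate so that $x^*=0$, and let $d\le1/\alpha$. Take $R\in(0,r]$ with $R\ge\|\varphi\|$, and put
\[
y(t)=x(t-d),\qquad V(t)=\|x(t)\|^2,\qquad B(t)=R^2\ee^{-\alpha t}+\rho^2 .
\]
Then $V\le B$ on $[-d,0]$, and
\begin{equation}\label{slow}
B(s)\le \ee^{\alpha(t-s)}B(t)\qquad(s\le t).
\end{equation}
Let $[0,T)$ be the largest interval on which the solution exists and $V<2B$. We work on this interval. The letter $C$ denotes constants independent of $d$, $R$, $\varphi$ and $T$.

\textbf{Step 1 (Motion during one delay).}
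By \eqref{plant} and \eqref{xi},
\[
\dot x_i-F_i(y)=f_i(x_i)-f_i(y_i)+\big(g_i(x_i)-g_i(y_i)\big)\xi_i(y).
\]
Both $x$ and $y$ lie in the ball of radius $\sqrt{2(r^2+\rho^2)}$, where $f_i$ and $g_i$ are Lipschitz and $\xi_i$ is bounded. Hence
\begin{equation}\label{mismatch}
\|\dot x-F(y)\|\le C\|x-y\| .
\end{equation}
By \eqref{slow} and \eqref{growth}, each of $\|x\|$, $\|y\|$ and $\|F(y)\|$ is at most $C\sqrt B$. By \eqref{mismatch}, so is $\|\dot x\|$. For $t>d$, integrate this last bound over $[t-d,t]$ and use \eqref{slow}. For $t\le d$, use the triangle inequality. With $\mathbf 1_{[0,d]}$ the indicator function, we get
\begin{equation}\label{motion}
\|x-y\|\le C\sqrt{B}\,\big(d+\mathbf 1_{[0,d]}\big).
\end{equation}

\textbf{Step 2 (Dissipation at the delayed state).}
We have the identity
\begin{align*}
\tfrac12\dot V+\alpha V={}&\big[y^TF(y)+\alpha\|y\|^2\big]\\
&+(x-y)^T\big(F(y)+\alpha(x+y)\big)+x^T\big(\dot x-F(y)\big).
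\end{align*}
The bracket is at most $\alpha\rho^2$ by \eqref{diss}. By Step 1, the other two terms are at most $C\sqrt B\,\|x-y\|$. Thus \eqref{motion} gives
\[
\dot V+2\alpha V\le2\alpha\rho^2+CB\big(d+\mathbf 1_{[0,d]}\big).
\]
Multiply by $\ee^{2\alpha t}$, integrate, and use \eqref{slow}:
\begin{align*}
V(t)&\le R^2\ee^{-2\alpha t}+\rho^2+CB(t)\int_0^t\ee^{-\alpha(t-s)}\big(d+\mathbf 1_{[0,d]}(s)\big)\,ds\\
&\le(1+C_rd)B(t),\qquad\text{where } C_r=C(1+1/\alpha).
\end{align*}
Set $\bar d=\min\{1/\alpha,\,1/(2C_r)\}$. For $d\le\bar d$ we have $V\le\frac32B$ on $[0,T)$. At a finite $T$ the solution could then neither blow up nor reach $V=2B$, so $T=\infty$. Taking the infimum over $R$ proves \eqref{est}.
\end{proof}

\section{Main Results}
It remains to check \eqref{diss} and \eqref{growth} for the algorithm.

\subsection{The SIDT algorithm}
The SIDT algorithm of \cite{Xu} is the feedback \eqref{xi} with
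\begin{equation}\label{sidt}
F_i(x)=-k_0\nabla\phi_i(x_i)+\sum_{j\in\mathcal N_i}\Big[\vartheta a_{ij}(x_j-x_i)+\varepsilon\wp_{ij}(x)\sign(x_j-x_i)\Big],
\end{equation}
where $k_0,\vartheta>0$ and $\wp_{ij}(x)=k_0\|\nabla\phi_i(x_i)\|+k_0\|\nabla\phi_j(x_j)\|$. We allow any $\varepsilon\ge0$.

Note that $x_i-x_j=e_i-e_j$ and $\|\nabla\Phi(x)\|\le L\|e\|+\|b\|$. Hence, for some $K_0$,
\begin{equation}\label{lin}
\|F(x)\|\le K_0(\|e\|+\|b\|).
\end{equation}
So \eqref{growth} holds whenever $\rho>0$ or $b=0$.

Next, the bracket in \eqref{sidt} changes sign when $i$ and $j$ are exchanged. The edge $\{i,j\}$ therefore contributes
\[
-\vartheta a_{ij}\|e_i-e_j\|^2-\varepsilon\wp_{ij}(x)(e_i-e_j)^T\sign(e_i-e_j)
\]
to $e^TF(x)$. The second term is nonpositive, and dropping it gives
\begin{equation}\label{passive}
e^TF(x)\le-k_0\,e^T\nabla\Phi(x)-\vartheta\lambda_2\|Pe\|^2 .
\end{equation}

\subsection{The SIDT algorithm with convex costs}
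The following theorem contains Theorem 1 of \cite{Xu}.

\begin{theorem}\label{convex}
Let Assumptions 1--3 hold and let $\varepsilon\ge0$. Then the SIDT algorithm achieves practical IDTSC. More precisely, the conclusion of Lemma \ref{delay} holds with
\[
\alpha=\frac{k_0\mu}{2},\qquad
\rho^2=\frac{k_0\|\nabla\Phi(x^*)\|^2}{\mu\,(k_0\mu+2\vartheta\lambda_2)} .
\]
If $\nabla\Phi(x^*)=0$, it achieves IDTSC with an exponential rate.
\end{theorem}

\begin{proof}
Strong convexity and $Pb=b$ give
\[
e^T\nabla\Phi(x)\ge\mu\|e\|^2+e^Tb\ge\mu\|e\|^2-\|b\|\|Pe\| .
\]
Insert this in \eqref{passive}, use $\|Pe\|\le\|e\|$, and complete the square:
\begin{align*}
e^TF(x)+\alpha\|e\|^2&\le k_0\|b\|\|Pe\|-(\alpha+\vartheta\lambda_2)\|Pe\|^2\\
&\le\frac{k_0^2\|b\|^2}{4(\alpha+\vartheta\lambda_2)}=\alpha\rho^2 .
\end{align*}
This is \eqref{diss}. Since $\rho=0$ only if $b=0$, \eqref{growth} holds too, and Lemma \ref{delay} applies.
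\end{proof}

\begin{remark}
The proof in \cite{Xu} uses the identity $\nabla\Phi(x^*)=0$, which holds only when $z$ minimizes every local cost. In that case Theorem \ref{convex} leaves no residual error. In general, on a connected graph, any prescribed accuracy is obtained by taking $\vartheta/k_0$ large and then $d$ small. This parallels the dependence on the step size in decentralized gradient descent \cite{YLY}. The radius gives no credit to the sign term, so the actual error may be smaller.
\end{remark}

\subsection{The SIDT algorithm with nonconvex costs}
The next theorem contains the case $m=1$ of Theorem 2 of \cite{Xu}, without requiring a unique optimizer. Example \ref{spiral} shows that the restriction on $m$ is necessary.

\begin{theorem}\label{nonconvex}
Let Assumptions 1, 2 and 4 hold, with $m=1$ and $\varepsilon\ge0$. Put $\rho_i=\max\{|v-z|:\phi_i(v)\le\phi_i(z)\}$. Then the SIDT algorithm achieves practical IDTSC, and the conclusion of Lemma \ref{delay} holds with
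\[
\alpha=\frac{k_0\mu}2,\qquad\rho^2=\Big(1+\frac{4L}{\mu}\Big)\sum_{i=1}^n\rho_i^2 .
\]
If $z$ is the unique minimizer of every $\phi_i$, it achieves IDTSC.
\end{theorem}

\begin{proof}
Translate so that $z=0$. We use the square-root substitution familiar from the P-{\L} literature \cite{KNS}. On $(\rho_i,\infty)$ the function $H=\sqrt{2(\phi_i-\phi_i(0))}$ is positive, and $|\phi_i'|\ge\sqrt\mu\,H$. So $\phi_i'$ has constant sign there, and the sign is positive by radial unboundedness. Then $H'=\phi_i'/H\ge\sqrt\mu$, whence $\phi_i'(v)\ge\mu(v-\rho_i)$. Arguing in the same way on $(-\infty,-\rho_i)$, we obtain
\[
v\phi_i'(v)\ge\mu|v|(|v|-\rho_i)\ge\tfrac\mu2(v^2-\rho_i^2)\qquad(|v|>\rho_i).
\]
The interval $[-\rho_i,\rho_i]$ contains a minimizer of $\phi_i$, so $|v\phi_i'(v)|\le2L\rho_i^2$ on it. Therefore, for every $v$,
\[
v\phi_i'(v)\ge\tfrac\mu2(v^2-\rho_i^2)-2L\rho_i^2 .
\]
Summing over $i$ and using \eqref{passive} gives \eqref{diss}. If $\rho=0$, then $z$ minimizes every $\phi_i$ and $b=0$. So \eqref{growth} holds, and Lemma \ref{delay} applies.
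\end{proof}

\begin{remark}
For arbitrary $m$, the same last step gives practical IDTSC under Assumptions 1 and 2 for all costs, convex or not, that satisfy $(v-z)^T\nabla\phi_i(v)\ge c_1\|v-z\|^2-c_2$ with $c_1,c_2>0$.
\end{remark}

\section{Examples}
Two examples, one convex and one nonconvex, mark the limits of these results. In both, $f_i=0$, $g_i=1$, and the graph is the path $1,2,\dots,n$ with unit weights. The closed loop is then $\dot x(t)=F(x(t-d))$.

\begin{example}[Convex costs: the error need not vanish with the delay]
Let $m=1$, $n=4$, and
\[
\phi_1=\tfrac12(v-1)^2,\qquad\phi_2=\phi_3=\tfrac12v^2,\qquad\phi_4=\tfrac12(v+1)^2,
\]
so that $x^*=0$. With $M=2(k_0+\vartheta+\varepsilon k_0)$, we have
\begin{align*}
F_1(y)+F_2(y)={}&k_0(1-y_1-y_2)+\vartheta(y_3-y_2)\\
&+\varepsilon k_0(|y_2|+|y_3|)\sign(y_3-y_2)\ \ge\ k_0-M\|y\| .
\end{align*}
If $\limsup\|x(t)\|<k_0/M$, then $x_1+x_2\to\infty$, which is absurd. So every solution has $\limsup\|x(t)\|\ge k_0/M$, whatever the gains and the delay.

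The lower bound on $F_1+F_2$ is continuous in $y$, so the argument also covers Filippov solutions with $d=0$. Thus exact delay-free convergence, an intermediate claim in the proof of \cite[Theorem 1]{Xu}, does not hold in general.
\end{example}

\begin{example}[Nonconvex costs: unbounded solutions for $m\ge2$]\label{spiral}
Let $m=2$, $n=5$, $k_0=1$, and fix any $\varepsilon\ge2n=10$. We construct a gain $\vartheta>0$, smooth costs satisfying Assumptions 2 and 4, and one constant history whose solution is unbounded for every sufficiently small $d>0$. All five costs have the origin as their unique minimizer. The cost of node 1 has a narrow spiral valley, and the forces acting on node 2 drag both nodes outward along it.

\textbf{Step 1 (The spiral).}
Write $v=\ee^s(\cos\theta,\sin\theta)$, with unit radial and angular vectors $\mathbf n$ and $\mathbf t$. Then $\sign(v)=\ell(\theta)\mathbf n+\ell'(\theta)\mathbf t$. According to the reading of the sign, either $\ell=1$, or $\ell=|\cos\theta|+|\sin\theta|$ with $\ell'$ set to $0$ on the axes. In both cases $|\ell'|\le1\le\ell$.

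Choose a smooth $2\pi$-periodic function $h\ge0$ with $h'=-1$ outside a short arc, and put
\[
A=\varepsilon\sqrt{1+h'^2},\qquad\Lambda=-\frac{h'+A\ell'}{1+A\ell}.
\]
Then $|\Lambda|\le2$. Outside the arc, $\Lambda$ agrees almost everywhere with
\[
(1+\sqrt2\,\varepsilon\ell)^{-1}-\big(\log(1+\sqrt2\,\varepsilon\ell)\big)',
\]
which has positive mean over the circle. So $\Lambda$ has positive mean if the arc is short enough. As $\Lambda$ is piecewise continuous, there are $\kappa>0$ and a smooth periodic $\beta\le\Lambda-\kappa$ with mean $c>0$.

Let $\sigma\ge0$ be a periodic primitive of $c-\beta$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
\[
S=s+\chi(s)\sigma(\theta),\qquad\tau=S/c-\theta\pmod{2\pi}.
\]
Since $\partial_sS\ge1$, the pair $(S,\theta)$ gives coordinates on the punctured plane. Let $X$ be the vector field $c\,\partial_S+\partial_\theta$ in these coordinates. Then $X^T\nabla\tau=0$ and $\|X\|=O(\|v\|)$. For $s\ge1$, we have $X=\|v\|(\beta\mathbf n+\mathbf t)$.

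\textbf{Step 2 (The costs).}
For a small $\delta\in(0,1)$, let $\vartheta=\delta$ and
\begin{gather*}
\phi_1=\ee^{2S}\big(\delta+\delta^{-3}\chi(S)(1-\cos\tau)\big),\qquad
\phi_2=\tfrac12\ee^{2s+2\chi(s)h(\theta)},\\
\phi_3(v)=\|v\|^2,\qquad\phi_4(v)=\phi_2(-v),\qquad\phi_5(v)=\phi_1(-v).
\end{gather*}
Each cost equals a positive multiple of $\|v\|^2$ on the unit disc and is at least that multiple elsewhere. Each is $\ee^{2s}$ times a function of $(s,\theta)$ that is bounded together with its first two derivatives. So the costs are smooth with bounded Hessians. Moreover, $X^T\nabla\phi_1\ge2c\phi_1$ and $v^T\nabla\phi_2\ge2\phi_2$. Hence each $\|\nabla\phi_i\|^2$ is at least a positive multiple of $\phi_i^2/\|v\|^2$, and thus of $\phi_i$. This is Assumption 4.

Put $G(v)=\nabla\phi_2(v)+\varepsilon\|\nabla\phi_2(v)\|\sign(v)$. For $s\ge1$ we have $\nabla\phi_2=\ee^{s+2h}(\mathbf n+h'\mathbf t)$, and so
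\begin{equation}\label{push}
X^TG=\ee^{2s+2h}(1+A\ell)(\beta-\Lambda)\le-\kappa\|v\|^2 .
\end{equation}

\textbf{Step 3 (A trapping region).}
By symmetry, $F$ maps the subspace of states $(p,q,0,-q,-p)$ into itself, so solutions with histories in it stay in it. On this subspace let $v=(p+q)/2$, $w=p-q$ and $W=\|\nabla\phi_1(p)\|+\|\nabla\phi_2(q)\|$. Writing $D$ for the directional derivative along $F$, we have
\begin{align*}
2Dv&=-\nabla\phi_1(p)-G(q)-\delta q,\\
Dw&=-\nabla\phi_1(p)+G(q)+\delta q-2\varepsilon W\sign(w)-2\delta w .
\end{align*}
From now on $s,S,\theta,\tau$ are evaluated at $v$. Put $\omega=\|w\|/\|v\|$ and
\[
\mathcal R=\{s\ge2,\ |\tau|\le\delta^2,\ \omega\le\delta^4\}.
\]
Near $\mathcal R$ we take the real representative of $\tau$ close to $0$, which makes $\theta=S/c-\tau$ real valued too. Define
\[
U=\int_0^\theta\big(1+\beta(\zeta)^2\big)\,d\zeta+c\beta(\theta)\tau .
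\]
Since $c\nabla\tau=\nabla s-\beta\nabla\theta$, we get $\nabla U=X/\|v\|^2+c\beta'\tau\nabla\theta$.

In this step the $O$-constants are independent of $\delta$. The Hessian of $\phi_1$ is $O(\delta^{-3})$, and $\phi_1(v)=O(\delta)\|v\|^2$ on $\mathcal R$. Hence, on $\mathcal R$,
\begin{equation}\label{Dv}
2Dv=-\delta^{-3}\ee^{2S}\sin\tau\,\nabla\tau-G(q)+O(\delta)\|v\| .
\end{equation}
In particular $\|Dv\|=O(\delta^{-1})\|v\|$. For small $\delta$, three inequalities follow on $\mathcal R$.
\begin{enumerate}
\item[(a)] $DU\ge\kappa/4$. Indeed, $X^T\nabla\tau=0$ and $X(v)-X(q)=O(\delta^4)\|v\|$, so \eqref{push} and \eqref{Dv} give $2DU\ge\kappa-O(\delta)$.
\item[(b)] $D|\tau|\le-1$ where $|\tau|\ge\delta^2/2$. Indeed, $\ee^{2S}\|\nabla\tau\|^2\ge c^{-2}$, so \eqref{Dv} gives $2D|\tau|\le-1/(4c^2\delta)+O(1)$.
\item[(c)] $D\omega\le-1$ where $\omega\ge\delta^4/2$. Indeed, \eqref{sign} and $W\ge\|q\|$ give $D\|w\|\le-(\varepsilon-1)W+\delta\|q\|\le-8\|q\|$, so $D\omega\le-8+O(\delta^3)$.
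\end{enumerate}

\textbf{Step 4 (Escape under small delays).}
Fix such a $\delta$; constants may now depend on it. Take a constant history with $p=q=v_0$, where $\tau(v_0)=0$ and $\|v_0\|$ is large. By \eqref{lin}, $\|F(x)\|\le K_0\|x\|$. Let $\ee^{2K_0d}<2$ and $y(t)=x(t-d)$. As long as $\|y\|<2\|x\|$, we have $\|\dot x\|\le2K_0\|x\|$, and hence $\|y\|\le\ee^{2K_0d}\|x\|$ and $x\neq0$. By continuity these bounds hold forever, and $\|x-y\|\le4K_0d\|x\|$.

Let $J$ be one of $U$, $|\tau|$, $\omega$. Within a small fixed relative distance of the set where its inequality was stated, $J$ has gradient $O(\|x\|^{-1})$ and Hessian $O(\|x\|^{-2})$. So, whenever $y$ lies in that set,
\[
\frac{d}{dt}J(x(t))=\nabla J(x)^TF(y)=DJ(y)+O(d).
\]
Also, $\tau$ and $\omega$ differ by $O(d)$ between $x$ and $y$. Thus, for all small $d$ and while the solution stays in $\mathcal R$, we have $\dot U\ge\kappa/8$. Moreover, $|\tau|$ decreases whenever $|\tau|\ge\frac34\delta^2$, and $\omega$ decreases whenever $\omega\ge\frac34\delta^4$.

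The solution therefore cannot reach $|\tau|=\delta^2$ or $\omega=\delta^4$. On $\mathcal R$, the function $U$ differs from a positive multiple of $s$ by a bounded amount. Since $U$ increases, the solution cannot reach $s=2$ either, provided $\|v_0\|$ was chosen large enough, independently of $d$. It stays in $\mathcal R$ forever, so $U\to\infty$ and $\|x(t)\|\to\infty$.

For $m>2$, add the squares of the extra coordinates to each cost and start those coordinates at zero. Hence Theorem 2 of \cite{Xu} fails for every $m\ge2$.
\end{example}

\section{Conclusion}
The delay tolerance of the SIDT algorithm follows from two facts. Its coupling dissipates the squared distance to the optimizer, and this dissipation can be read at the delayed state. They give the convex theorem of \cite{Xu} with an explicit exponential estimate, and the nonconvex theorem in the only dimension in which it holds. It would be useful to determine on which graphs the P-{\L} condition alone keeps vector states bounded.

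\end{document}
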